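# Stochastic Approximations of the Best Response Dynamic and Equilibria of Index −1

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which solutions of the best response dynamic, and which Nash equilibria, describe a large finite population of myopic optimizers. We prove that sample paths can follow only those solutions that satisfy finitely many monotonicity conditions. If all such solutions reach an equilibrium, a population of size $N$ concentrates within order $1/N$ of it. We use these results to show that the index +1 principle fails under exact optimization. For every $n\ge 8$, there is an open set of symmetric games with $n$ strategies in which the best response process converges from every initial state, in the medium and the long run, to a regular, completely mixed equilibrium of index −1. This equilibrium is unstable under the best response dynamic itself. Nevertheless, it is also the limit of fictitious play, and it remains the long run outcome when mutations are added.

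## 1. Introduction

Stochastic approximation theory describes a random recursion through its mean dynamic. When this dynamic is smooth, the description has two parts. Limit theorems confine the process to recurrent states (Benaïm (1998)), and nonconvergence theorems then discard the unstable ones. With nondegenerate noise, a linearly unstable rest point is almost surely not the limit of a process with decreasing step sizes (Pemantle (1990)). Under further assumptions, it also receives no limiting mass from the stationary distributions of processes with constant step size (Benaïm (1998), Fort and Pagès (1999)).

In game theory, index theory makes this refinement largely independent of the dynamic. A regular Nash equilibrium has index +1 or −1, and one of index −1 is unstable under every dynamic in a wide class of continuous dynamics that respect incentives (Demichelis and Ritzberger (2003)). The resulting view, that adjustment processes cannot sustain such equilibria, is what McLennan (2018) calls the *index +1 principle*.

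Exact optimization lies outside this theory, since its mean dynamic is a differential inclusion, the best response dynamic of Gilboa and Matsui (1991). Benaïm et al. (2005) and Roth and Sandholm (2013) supply the limit theorems. The latter authors show that a large population follows some solution of the inclusion, and that its stationary distributions concentrate on the Birkhoff center. But the Birkhoff center contains every Nash equilibrium. In their Section 4.3, Roth and Sandholm ask which solutions are actually followed, and they rule out some in examples. One would expect a general answer to exclude permanent rest at an equilibrium of index −1.

Our main result, Theorem 4.1, shows that this expectation is false. On an open set of games, a completely mixed equilibrium of index −1 is the *only* outcome of the best response process. The population approaches it in bounded time from every initial state and stays near it for an exponentially long time. The stationary distributions concentrate there at scale $1/N$.

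The proof uses two general results. Theorem 3.1 refines the finite horizon approximation of Roth and Sandholm to a subset of the solutions, which we call admissible. Theorem 3.4 converts convergence of the admissible solutions into concentration bounds. We then construct games in which any sustained departure from equilibrium excites an oscillation, and the oscillation reverses the departure.

The admissibility conditions extend the familiar fact that following the leader yields nonnegative regret (Monderer et al. (1997); see also Gaunersdorfer and Hofbauer (1995)). Theorem 3.4 uses the fluid limit method of Rybko and Stolyar (1992) and Dai (1995). The closest precedents for our example are those of Bramson (1999, 2011), who constructs a stable queueing network and a stable reflecting Brownian motion with unstable fluid models. The use of oscillation to stabilize a saddle recalls Kapitza's (1951) pendulum, though here there is no external forcing. For other results on selection among solutions, see Swenson et al. (2018) on potential games and Borkar (2026) on drifts that are discontinuous across a manifold.

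Section 2 gives definitions, and Section 3 states the general results. Section 4 presents the main theorem and the games behind it. Proofs are in Section 5.

## 2. Definitions

### 2.1 The best response dynamic and the index

Agents in one population are matched to play a symmetric game $A\in\mathbb R^{n\times n}$ with strategy set $S=\{1,\dots,n\}$. Let $X$ be the simplex in $\mathbb R^n$, let $TX=\{z:\mathbf 1'z=0\}$, and let $\Phi$ be the orthogonal projection onto $TX$. For $z\in\mathbb R^n$, put $B(z)=\operatorname{argmax}_{y\in X}y'Az$. The *best response dynamic* is

$$\dot x\in B(x)-x.\tag{BR}$$

Let $\Delta(A)$ be the determinant of $-\Phi A$ as an operator on $TX$. If $\Delta(A)\neq0$, there is a unique $x^*\in\mathbb R^n$ with $\mathbf 1'x^*=1$ and $\Phi Ax^*=0$. If its components are positive, $x^*$ is a *regular, completely mixed* Nash equilibrium, and its *index* is the sign of $\Delta(A)$. The following facts are standard.

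**Proposition 2.1.** *Let $x^*$ be a regular, completely mixed equilibrium of index −1.*

*(i) For every symmetric positive definite operator $Q$ on $TX$, the operator $Q\Phi A$ has a positive eigenvalue. In particular, $x^*$ is linearly unstable under the replicator dynamic.*

*(ii) Some solution of* (BR) *starts at $x^*$ and converges to another equilibrium.*

*Proof.* The polynomial $\det(tI-Q\Phi A)$ is negative at $t=0$ and positive for large $t$. The replicator dynamic corresponds to $Q=\operatorname{diag}(x^*)-x^*(x^*)'$. For (ii), a unique equilibrium has index +1 (Hofbauer and Sigmund (1998, Ch. 13)), so there is an equilibrium $y\ne x^*$. Then $y+e^{-t}(x^*-y)$ solves (BR). ■

### 2.2 Best response processes

Fix a constant $C_0$. The constants in our results may depend on $C_0$ and $A$, but not on the process.

**Definition 2.2.** A *pure best response process* with step size $\varepsilon\in(0,\frac12]$ is a sequence $(X_k,b_k)\in\mathbb R^n\times S$, adapted to a filtration $\{\mathcal F_k\}$, such that $\mathbf 1'X_k=1$, $|X_k|\le C_0$, $e_{b_k}\in B(X_k)$, and

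$$X_{k+1}=X_k+\varepsilon\,(e_{b_k}-X_k+U_{k+1}),$$

where $\mathbb E(U_{k+1}\mid\mathcal F_k)=0$ and $\mathbb E(e^{|U_{k+1}|}\mid\mathcal F_k)\le C_0$.

*Example 2.3. Finite populations.* There are $N$ agents. In each period a best response $b_k$ is selected, and then one randomly drawn agent adopts it. Alternatively, each agent independently adopts it with probability $1/N$. These are Models I and II of Roth and Sandholm (2013), and both satisfy Definition 2.2 with $\varepsilon=1/N$. Their Model III runs Model I on a Poisson clock.

Ties may be broken using the entire history, but not using the identities of the revising agents. For almost every $A$ this is no restriction, since no two strategies tie at any rational state. ◆

*Example 2.4. Mutations.* In Model I, let the revising agent choose uniformly at random with probability $\eta\le\frac12$, as in Kandori et al. (1993). Put $M_\eta=(1-\eta)I+\frac\eta n\mathbf 1\mathbf 1'$. Then $M_\eta^{-1}X_k$ is a pure best response process for the game $AM_\eta$. ◆

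*Fictitious play* is the deterministic recursion $Z_{k+1}=Z_k+e_{b_k}$, where $e_{b_k}\in B(Z_k)$ and $Z_0\in\mathbb R^n_+$. Its beliefs are $x_k=Z_k/\mathbf 1'Z_k$.

### 2.3 Admissible solutions

For each nonempty $J\subset S$, define the convex function

$$R_J(z)=\max_{i\in J}(Az)_i-\sum_{j\in S}q^J_jz_j,\qquad\text{where }q_j^J=\begin{cases}A_{jj}&\text{if }j\in J,\\ \min_{i\in J}A_{ij}&\text{if }j\notin J.\end{cases}$$

**Definition 2.5.** A Lipschitz path $z:[0,T]\to\mathbb R^n$ is an *admissible path* if $\dot z\in B(z)$ almost everywhere and every $R_J(z(\cdot))$ is nondecreasing. A solution $x$ of (BR) is an *admissible solution* if every $e^tR_J(x(t))$ is nondecreasing.

The two notions correspond under the change of variables $x(t)=e^{-t}z(e^t-1)$.

*Remark 2.6.* Write $\beta=\dot z$. The condition for $J=S$ says that $\beta'A\beta\ge\sum_i\beta_iA_{ii}$ almost everywhere. This excludes rest at the mixed equilibrium of a two-strategy coordination game, and motion along the unstable segment in Zeeman's game. These are the solutions examined in Examples 4.9 and 4.10 of Roth and Sandholm (2013). ◆

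## 3. Results

### 3.1 Finite Horizon Deterministic Approximation

**Theorem 3.1.** *For all $T,\alpha>0$ there are $C,c>0$ with the following property. For any pure best response process with $X_0\in X$, with probability at least $1-Ce^{-c/\varepsilon}$ there is an admissible solution $x$ of* (BR) *such that*

$$\max_{k\le T/\varepsilon}|X_k-x(k\varepsilon)|\le\alpha .$$

### 3.2 Limiting Stationary Distributions and Concentration

**Corollary 3.2.** *Let $\nu^\varepsilon$ be invariant measures of Markov pure best response processes on $X$, and let $\nu$ be a weak limit point as $\varepsilon\to0$. Then $R_J\ge0$ on the support of $\nu$ for every $J$.*

At a completely mixed equilibrium, $-R_S(x^*)=\sum_ix_i^*A_{ii}-(x^*)'Ax^*$ is the trace of the Jacobian of the replicator dynamic. A positive trace therefore excludes an equilibrium in the long run. Section 4 shows that a determinant of the wrong sign does not.

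**Definition 3.3.** The game $A$ is *admissibly stable* if $\Delta(A)\ne0$ and there is a $\tau$ such that every admissible path satisfies $\Phi Az(s)=0$ at all times $s\ge\tau|\Phi Az(0)|$ in its domain.

**Theorem 3.4.** *Let $A$ be admissibly stable. Then $x^*\in X$, and there are $T^*,C,c>0$ such that:*

*(i) Every pure best response process satisfies*

$$\mathbb P(|X_k-x^*|>r)\le Ce^{-cr/\varepsilon}\quad\text{for all }r>0\text{ and all }k\ge T^*/\varepsilon.$$

*(ii) Every fictitious play sequence satisfies $\limsup_{k\to\infty} k\,|x_k-x^*|\le C$.*

These results are proved in Sections 5.1–5.3.

## 4. Applications to Equilibrium Selection

### 4.1 Convergence to an Equilibrium of Index −1

**Theorem 4.1.** *For every $n\ge8$ there is a nonempty open set $\mathcal U\subset\mathbb R^{n\times n}$ such that each $A\in\mathcal U$ is admissibly stable, and its equilibrium $x^*$ is regular, completely mixed, and of index −1.*

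**Corollary 4.2.** *Let $A\in\mathcal U$.*

*(i) There are $T^*,C,c>0$ such that the processes of Example 2.3 satisfy*

$$\mathbb P\Big(\max_{NT^*\le k\le NT}|X_k^N-x^*|>r\Big)\le CNT\,e^{-cNr}$$

*for all $N\ge2$, all $T\ge T^*$, all $r>0$, and all initial states. Their invariant measures satisfy $\int|x-x^*|\,\nu^N(dx)\le C/N$.*

*(ii) For each sufficiently small mutation rate $\eta>0$, the unique invariant measure of the process in Example 2.4 converges to the point mass at $x^*$ as $N\to\infty$.*

*(iii) Fictitious play converges to $x^*$ at rate $O(1/k)$, from every initial condition and under every tie-breaking rule.*

*Proof.* Parts (i) and (iii) follow from Theorem 3.4, by a union bound and by integrating the tail estimate. For (ii), $AM_\eta\in\mathcal U$ when $\eta$ is small, and the equilibrium of this game is $M_\eta^{-1}x^*$. ■

In the terminology of Roth and Sandholm (2013), the processes converge to $\{x^*\}$ in both the medium run and the long run. By Proposition 2.1, the game has other equilibria, and (BR) has solutions leading from $x^*$ to them. The population does not follow these solutions, and it moves to $x^*$ even if it starts at another equilibrium.

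### 4.2 The Games

Divide the strategies into $m=n-5$ *groups*: $J_1=\{1,2,3\}$, $J_2=\{4,5,6\}$, $J_3=\{7,8\}$, and singletons. Write $z^1,z^2\in\mathbb R^3$ for the restrictions of $z$ to $J_1$ and $J_2$. Fix

$$\kappa=10^{-3},\qquad K=10^{14},\qquad \mu=10^{-22},\qquad\lambda=1+\mu.$$

Define a Rock-Paper-Scissors matrix $P$ and a linear *signal* $a:\mathbb R^3\to\mathbb R$ by

$$P=\begin{pmatrix}0&-\lambda/\mu&1/\mu\\1&0&-\lambda\\-\lambda&1&0\end{pmatrix},\qquad a(\pi)=\mu(\pi_2-\pi_1)+\kappa(\pi_3-\pi_2).$$

For a constant $\theta>0$ chosen in Section 5.4.2, define the matrix $A^0$ by

$$\begin{aligned}
(A^0z)^1&=K\big(Pz^1-\tfrac12z_8e_1\big),\\
(A^0z)^2&=Pz^2-\tfrac12z_7e_1,\\
(A^0z)_7&=\theta(z_7-z_8)-a\big((A^0z)^1\big)+a\big((A^0z)^2\big),\\
(A^0z)_i&=0\quad\text{for }i\ge8.
\end{aligned}\tag{1}$$

Let $G_{ij}=1$ if $i$ and $j$ are in the same group, and $G_{ij}=0$ otherwise. The set $\mathcal U$ is a small neighborhood of $mA^0-\Gamma G$, where $\Gamma$ is large.

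Informally, the congestion term $-\Gamma G$ makes all groups equally popular. Strategies 7 and 8 play a weak coordination game, which produces the negative index. If strategy 7 is used without strategy 8, play in group $J_1$ spirals outward. Its signal eventually makes strategy 8 better than strategy 7 during nearly two thirds of each revolution. Strategy 8 damps this spiral only during the remaining third, so the oscillation persists and the excess of strategy 7 is worked off.

Group $J_2$ corrects an excess of strategy 8 in the same way. The speed ratio $K$ prevents the two oscillations from sustaining each other.

*Remark 4.3.* The constants are chosen to make the proof easy to check, and the resulting population sizes are enormous. We do not know the smallest $n$ for which Theorem 4.1 holds. ◆

## 5. Proofs

We often use the fact that two Lipschitz functions have equal derivatives almost everywhere on the set where they agree.

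### 5.1 Two approximation lemmas

**Lemma 5.1.** *Fix $T,\alpha>0$ and a compact set $\mathcal Z\subset\mathbb R^n$. There is a $\delta>0$ with the following property. Let $0=s_0<\dots<s_{\ell-1}<T\le s_\ell$ have increments $\delta_k=s_{k+1}-s_k\le\delta$. Let $z_0\in\mathcal Z$ and $e_{b_k}\in B(z_k)$, and suppose that for all $j\le k\le\ell$ and all $J$,*

$$\Big|z_k-z_0-\sum_{i<k}\delta_ie_{b_i}\Big|\le\delta\quad\text{and}\quad R_J(z_k)\ge R_J(z_j)-\delta.\tag{2}$$

*Then some admissible path $z$ with $z(0)\in\mathcal Z$ satisfies $\max_{k\le\ell}|z_k-z(s_k\wedge T)|\le\alpha$.*

*Proof.* Suppose there are counterexamples with $\delta\to0$. Along a subsequence, $z_0$ converges to a point $z(0)\in\mathcal Z$, and the step functions equal to $e_{b_k}$ on $[s_k,s_{k+1})$ converge weakly in $L^2[0,T]$ to an $X$-valued function $\beta$. Put $z(s)=z(0)+\int_0^s\beta$. The integrals of the step functions are uniformly Lipschitz, so (2) gives $\max_k|z_k-z(s_k\wedge T)|\to0$.

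If strategy $i$ is not a best response to $z(s)$, then eventually it is not chosen on a fixed neighborhood of $s$. Hence $\beta\in B(z)$ almost everywhere. The second inequality in (2) passes to the limit. Thus $z$ is admissible, a contradiction. ■

Now take a pure best response process, a number $r>0$, and a vector $x^\circ$ with $\Phi Ax^\circ=0$. Define

$$\sigma_k=(1-\varepsilon)^{-k},\qquad s_k=\frac{\sigma_k-1}{r},\qquad z_k=\frac{\sigma_kX_k-x^\circ}{r}.\tag{3}$$

Let $\ell=\ell(r)$ be the first index with $s_\ell\ge T$. It is deterministic, and $\ell\le Tr/\varepsilon+1$.

**Lemma 5.2.** *Fix $T,\alpha,\mathcal Z,x^\circ$, and $\bar r$. There are $C,c>0$ such that for all $r\le\bar r$, the probability that $z_0\in\mathcal Z$ while the conclusion of Lemma 5.1 fails is at most $Ce^{-cr/\varepsilon}$.*

*Proof.* Let $\delta$ be as in Lemma 5.1. We have $e_{b_k}\in B(z_k)$ and

$$z_{k+1}=z_k+\delta_k(e_{b_k}+U_{k+1}),\qquad\delta_k=\frac{\varepsilon\sigma_{k+1}}r\le\frac{2(1+T\bar r)\varepsilon}r\quad\text{for }k<\ell.$$

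By enlarging $C$, we may assume that $\varepsilon\le r$ and that $\delta_k\le\delta$.

For each $J$, choose an $\mathcal F_k$-measurable maximizer $i_k$ of $(Az_k)_i$ over $J$, taking $i_k=b_k$ if $b_k\in J$. The vector $g_k=(A_{i_kj}-q^J_j)_{j\in S}$ is a subgradient of $R_J$ at $z_k$. The definition of $q^J$ gives $g_k'e_{b_k}\ge0$. Therefore

$$R_J(z_{k+1})-R_J(z_k)\ge\delta_k\,g_k'U_{k+1}.\tag{4}$$

It follows that (2) holds provided that finitely many martingales $\mathcal M_k=\sum_{i<k}\delta_ig_i'U_{i+1}$ stay below $\delta/2n$ in absolute value for $k\le\ell$. In each of them, $g_i$ is either a coordinate vector or one of the subgradients above, and so is bounded.

Definition 2.2 implies that $\mathbb E(e^{\vartheta'U_{k+1}}\mid\mathcal F_k)\le e^{C_1|\vartheta|^2}$ for $|\vartheta|\le\frac12$. So for small $t>0$, the processes $\exp(\pm tr\mathcal M_k/\varepsilon-C_2t^2k)$, $k\le\ell$, are supermartingales. The maximal inequality gives

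$$\mathbb P\Big(\max_{k\le\ell}|\mathcal M_k|\ge\frac\delta{2n}\Big)\le2\exp\Big(-\frac r\varepsilon\Big(\frac{t\delta}{2n}-C_2t^2(T+1)\Big)\Big).$$

A sufficiently small fixed $t$ yields the claim. ■

### 5.2 Proofs of Theorem 3.1 and Corollary 3.2

Apply Lemma 5.2 with $r=1$, $x^\circ=0$, $\mathcal Z=X$, horizon $e^{2T}$, and accuracy $\alpha/2$. Let $z$ be the resulting path. Then $x(t)=e^{-t}z(e^t-1)$ is an admissible solution, and $|X_k-x(\log\sigma_k)|\le\alpha/2$ for $k\le T/\varepsilon$. Since $x$ is Lipschitz and $\log\sigma_k=k\varepsilon+O(T\varepsilon)$, Theorem 3.1 follows for small $\varepsilon$. Enlarging $C$ covers the remaining $\varepsilon$.

For the corollary, note that admissible solutions in $X$ satisfy $R_J(x(T))\ge-e^{-T}\max_X|R_J|$. Start the process from $\nu^\varepsilon$ and apply Theorem 3.1 with $T$ large and $\alpha$ small. This gives $\nu^\varepsilon(R_J<-\gamma)\to0$ for each $\gamma>0$, and hence $\nu(R_J<0)=0$. ■

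### 5.3 Proof of Theorem 3.4

The seminorm $D(z)=|z-(\mathbf 1'z)x^*|$ vanishes exactly when $\Phi Az=0$. Let $\mathcal Z$ be the closed unit ball. Choose $T$ so that admissible paths starting in $\mathcal Z$ satisfy $D(z(T))=0$. Choose $\alpha$ so that $|z|\le\alpha$ implies $D(z)\le\frac12$. The conclusion of Lemma 5.1 then implies $D(z_\ell)\le\frac12$.

(i) Let $L=C_0+|x^*|$, and take $x^\circ=x^*$ in (3). Then $D(z_\ell)=\sigma_\ell|X_\ell-x^*|/r$. Lemma 5.2, applied from period $k$ onward, gives

$$\mathbb P\big(|X_k-x^*|\le r,\ |X_{k+\ell(r)}-x^*|>r/2\big)\le Ce^{-cr/\varepsilon}\quad\text{for }r\le2L.\tag{5}$$

It suffices to treat $\varepsilon\le r<L$. Let $q$ be the least integer with $2^qr\ge L$. Then

$$\sum_{j=1}^q\ell(2^jr)\le\frac{4(T+1)L}{\varepsilon}=:\frac{T^*}\varepsilon.$$

Given $k\ge T^*/\varepsilon$, apply (5) with radii $2^qr,\dots,2r$ on consecutive blocks of periods ending at $k$. At the start of the first block, the distance to $x^*$ is at most $L\le 2^qr$. Hence

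$$\mathbb P(|X_k-x^*|>r)\le\sum_{j\ge1}Ce^{-c2^jr/\varepsilon}\le C'e^{-cr/\varepsilon}.$$

(ii) Suppose that $D(Z_k)\le r$ and $r\ge1/\delta$. The sequence $z_i=(Z_{k+i}-(\mathbf 1'Z_k)x^*)/r$, with $s_i=i/r$, satisfies (2), by (4) with $U=0$. So $D(Z_{k+\lceil Tr\rceil})\le r/2$.

It follows that eventually $D(Z_k)\le1/\delta$ at least once in every $\lceil T/\delta\rceil$ periods. Since $D(Z_k)$ has bounded increments, $\limsup_k D(Z_k)$ is bounded independently of the sequence. This proves (ii), and shows that $x^*\in X$. ■

### 5.4 Proof of Theorem 4.1

We first analyze one oscillator, and then a coupled pair. Next we show that the admissible paths of our games generate such pairs. Finally, we compute the index.

#### 5.4.1 Oscillators

**Definition 5.3.** An *oscillator* with measurable input $d:[0,T]\to[0,1]$ is a Lipschitz path $(u,v,w)$ with $\min\{u,v,w\}=0$ that satisfies the following almost everywhere. Here $E=u+v+w$ is the *amplitude*.

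(O1) If $E>0$, exactly one coordinate vanishes, and each component of $(\dot u,\dot v,\dot w)$ is within $2\mu$ of the corresponding component of

$$\begin{cases}(0,\ -1-\frac d2,\ 1-\frac d2)&\text{if }u=0\quad(\text{phase 1}),\\ (1,\ 0,\ -1)&\text{if }v=0\quad(\text{phase 2}),\\ (-1,\ 1,\ 0)&\text{if }w=0\quad(\text{phase 3}).\end{cases}$$

(O2) If $u>0$ or $d=0$, then $\dot E\ge\mu/2$.

The oscillator's *signal* is $a=u+(\kappa-\mu)v-\kappa w$.

The definition gives

$$\dot E\le4\mu-d\,\mathbf 1_{\{u=0<E\}},\qquad|a|\le E,\qquad|a-u|\le\kappa E,\qquad|\dot a|\le2.\tag{6}$$

Near each positive half-axis, the relevant one of $u-v$, $v-w$, and $w-u$ is strictly increasing. So while $E>0$, the path runs through phases 1, 2, 3 in cyclic order. In each phase one coordinate strictly increases and another strictly decreases. Thus the path can neither reach nor leave the origin in finitely many phases. A phase lasts at most $(1-2\mu)^{-1}$ times the amplitude at its start.

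A *cycle of size* $e>0$ consists of three consecutive phases starting from $(0,e,0)$. It lasts between $e/2$ and $4e$ time units, during which $E\le(1+16\mu)e$. Likewise, from any state of amplitude $e>0$, a cycle starts within time $4e$, and until then $E\le(1+16\mu)e$.

Call the first $e/5$ time units of a cycle its *opening*. There $u=0$, $v\ge0.69e$, and $w\le0.21e$. Hence

$$a\ge\kappa e/3\quad\text{throughout the opening of a cycle of size }e.\tag{7}$$

**Lemma 5.4.** *Consider an oscillator on $[0,T]$.*

*(i) Let $\rho\ge0$. Suppose that $\int d\ge e/20$ over each opening in $[0,T]$ of a cycle of size $e>\rho$. Then $E(s)\le\max\{2\rho,\ 2E(0)-s/200\}$ for all $s\le T$.*

*(ii) If $d=0$ almost everywhere on $\{E=0\}$, then $\int_0^T(1-d)\ge0.3\,T-2E(0)$.*

*(iii) Suppose that $E\le\bar E$, that $d=0$ almost everywhere on $\{a<\frac14\}$, and that $d=1$ almost everywhere on $\{a>3\}$. Then $\int_0^Td\ge0.6\,T-C$, where $C$ depends only on $\bar E$.*

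*Proof.* (i) Suppose that $E(s)>2\rho$. If no cycle starts in $[0,s]$, then $s\le4E(0)$ and $E(s)\le(1+16\mu)E(0)$, which suffices.

Otherwise, let $e_1,e_2,\dots$ be the sizes of the cycles starting in $[0,s]$, listed backward from $s$. Then $e_1\ge E(s)/(1+16\mu)$. If $e_j\ge e_1$, then $e_{j+1}\ge E(s)/(1+16\mu)^2>\rho$, so the hypothesis and (6) give

$$e_j\le\big(1+16\mu-\tfrac1{20}\big)e_{j+1}\le\tfrac{39}{40}\,e_{j+1}.$$

By induction, the sizes increase along the list. The list is therefore finite, and its last entry $e_q$ is at most $(1+16\mu)E(0)$. Cycle $j+1$ lasts at most $4e_{j+1}\le160(e_{j+1}-e_j)$. Thus

$$s\le4E(0)+160(e_q-e_1)+4e_1\le165E(0)-156e_1.$$

Since $E(s)\le(1+16\mu)e_1$, the claim follows.

(ii) Let $V=3u+2v+4w$. Up to an error of $14\mu$, $\dot V$ equals $2-3d$ in phase 1 and $-1$ in the other phases. Almost everywhere on $\{E=0\}$, we have $\dot V=0$ and $d=0$. Hence $\dot V\le3(1-d)-1+14\mu$ almost everywhere. Integrate, using $0\le V\le4E$.

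(iii) If $E<1/(4\kappa)$, then either $u>0$, or $a\le\kappa E<\frac14$ and so $d=0$. By (O2), it follows that $E\ge1/(4\kappa)$ from time $s_0=1/(2\kappa\mu)$ onward. After this time, $u>14\kappa E$ implies $a>13\kappa E>3$, and hence $d=1$.

On $[s_0,T]$, the derivative of $v-w$ is within $4\mu$ of $3\cdot\mathbf 1_{\{u>0\}}-2$. So the time spent in phases 2 and 3 is at least $0.66(T-s_0)-\bar E$. In a complete phase of either kind, $u$ moves monotonically between $0$ and some value $e$, at a speed within $2\mu$ of $1$, while $E\le(1+16\mu)e$. Therefore $u\le14\kappa E$ during at most the fraction $15\kappa$ of the phase. The incomplete phases at the two ends of $[s_0,T]$ last at most $4\bar E$ in total. Since $0.66(1-15\kappa)>0.6$, the claim follows. ■

#### 5.4.2 Coupled oscillators

A *coupled system* consists of Lipschitz paths $\xi_1,\xi_2$ in $\mathbb R^3$, a Lipschitz function $h$, and a measurable function $p$ with values in $[0,1]$, such that:

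(C1) $s\mapsto\xi_1(s/K)$ is an oscillator with input $1-p(s/K)$, and $\xi_2$ is an oscillator with input $p$.

(C2) Almost everywhere, $p=1$ if $h-a_1+a_2>0$, and $p=0$ if $h-a_1+a_2<0$.

Here $a_g$ and $E_g$ denote the signal and amplitude of $\xi_g$. Put $L_1=10^{10}$, $L_2=10^5$, and $T_0=400L_2$.

**Lemma 5.5.** *Consider a coupled system on $[0,T]$ with $|h|\le2$, $E_1(0)\le L_1$, and $E_2(0)\le L_2$.*

*(i) For $g=1,2$, we have $E_g\le2L_g$ on $[0,T]$ and $E_g\le L_g/2$ on $[T_0,T]$.*

*(ii) If $|h|\ge\frac12$ on $[0,T]$, then for an absolute constant $C_3$,*

$$\operatorname{sgn}(h)\int_0^T(2p-1)\le-\frac T5+C_3.$$

Part (ii) is the reversal on which the theorem rests. A positive $h$ favors $p=1$ in (C2), yet it makes the time average of $p$ smaller than $\frac12$.

*Proof.* (i) Work on the largest initial interval on which $E_1\le3L_1$ and $E_2\le3L_2$. In an opening of $\xi_1$ of size $e>L_1/4$, inequality (7) gives

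$$a_1>\kappa L_1/12>2+3L_2\ge h+a_2.$$

So $p=0$ there, and Lemma 5.4(i) yields $E_1(s)\le\max\{L_1/2,\ 2L_1-Ks/200\}$.

Next consider an opening of $\xi_2$, of size $e>\frac1{16}$, on which $h+a_2>0$. On this interval, $E_1=0$ implies $p=1$. Lemma 5.4(ii), applied to $\xi_1$ on its own time scale, gives

$$\int p\ \ge\ 0.06\,e-\frac{6L_1}K\ \ge\ \frac e{20}\quad\text{over this opening}.\tag{8}$$

If $e>L_2/4$, then $a_2>\kappa L_2/12>2$ by (7), so (8) applies. Lemma 5.4(i) yields $E_2(s)\le\max\{L_2/2,\ 2L_2-s/200\}$. By continuity, the interval under consideration is all of $[0,T]$, and (i) follows.

(ii) First suppose that $h\ge\frac12$. By (7), $h+a_2>0$ on every opening of $\xi_2$. So (8) and Lemma 5.4(i), with $\rho=\frac1{16}$, show that $E_2\le\frac18$ on $[T_0,T]$. On that interval, $\frac38\le h+a_2\le\frac{17}8$. Thus Lemma 5.4(iii) applies to $\xi_1$, and gives $\int_0^T(1-p)\ge0.6\,T-C$.

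Now suppose that $h\le-\frac12$. Every interval of length $8L_2$ contains a time $s'$ at which $\xi_2$ is at the origin or at the end of phase 1. In either case $a_2(s')\le0$. By (6), $h+a_2<0$ on $[s',s'+\frac15]$. So $p=0$ on every opening of $\xi_1$ in this interval. Lemma 5.4(i), with $\rho=0$, gives

$$E_1(s'+\tfrac15)\le\max\{0,\ 4L_1-K/1000\}=0.$$

Since $\dot E_1\le4K\mu$, we conclude that $E_1\le4K\mu(8L_2+1)\le\frac18$ on $[T_0,T]$. On that interval, $\frac38\le a_1-h\le\frac{17}8$. Thus Lemma 5.4(iii) applies to $\xi_2$, and gives $\int_0^Tp\ge0.6\,T-C$. ■

We now fix the remaining constant in (1). Let $T_1=\max\{T_0,10C_3\}$ and $\theta=1/(16T_1)$. Write

$$W=\max\{|h|,\ E_1/L_1,\ E_2/L_2\}.$$

**Lemma 5.6.** *Suppose that a coupled system satisfies*

$$|\dot h-\theta(2p-1)|\le\theta/20\quad\text{almost everywhere}.\tag{C3}$$

*Then $W(s)=0$ for all $s\ge320\,T_1W(0)$.*

*Proof.* Suppose that $W(0)\le1$. On $[0,T_1]$, $h$ changes by at most $\frac18$, so Lemma 5.5 applies and $E_g(T_1)\le L_g/2$. If $|h(0)|\le\frac34$, then $|h(T_1)|\le\frac78$. Otherwise $|h|\ge\frac12$ on $[0,T_1]$, and Lemma 5.5(ii) gives

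$$|h(T_1)|\le1-\frac{\theta T_1}{10}+\frac{\theta T_1}{20}=\frac{319}{320}.$$

In either case $W(T_1)\le\frac{319}{320}$.

Conditions (C1)–(C3) are invariant under time shifts, and under rescaling time and space by a common factor. So for every $r>0$, $W(s)\le r$ implies $W(s+T_1r)\le\frac{319}{320}r$. Iterating and using continuity, we obtain $W(320\,T_1r)=0$ for every positive $r\ge W(0)$. ■

#### 5.4.3 Admissible stability

Let $A=A^1-\Gamma G$, where the entries of $A^1-mA^0$ are at most $\gamma\le1$ in absolute value. Let $L_0$ bound the absolute entries of all such $A^1$. We write $o(1)$ for errors that tend to zero, uniformly over paths and times, as $\Gamma\to\infty$ and $\gamma\to0$. Let $z$ be an admissible path, and put $\pi=Az$ and $\beta=\dot z$.

*Step 1: The groups are used equally.* Let $\bar\pi_g=\max_{i\in J_g}\pi_i$ and $H=\max_g\bar\pi_g-\min_g\bar\pi_g$. Almost everywhere,

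$$\big|\tfrac d{ds}\bar\pi_g+\Gamma\beta(J_g)\big|\le L_0,\quad\text{where }\beta(J_g)=\textstyle\sum_{i\in J_g}\beta_i.\tag{9}$$

Where $H>0$, a lowest group has $\beta(J_g)=0$, and some highest group has $\beta(J_g)\ge1/m$. So $\dot H\le2L_0-\Gamma/m\le-1$ there once $\Gamma$ is large. Thus $H=0$ from time $H(0)$ onward. After that time, (9) gives $|\beta(J_g)-1/m|\le2L_0/\Gamma$.

We now consider only times after $H(0)$. Let $\hat\beta$ be obtained from $\beta$ by normalizing each group to have mass one. It is supported on the best strategies within each group. For $i$ and $j$ in the same group,

$$\dot\pi_i-\dot\pi_j=(A^0\hat\beta)_i-(A^0\hat\beta)_j+o(1).\tag{10}$$

*Step 2: The coupled system.* For $g=1,2$, define

$$\xi_g=\big(\mu(\bar\pi_g-\pi_1^g),\ \bar\pi_g-\pi^g_2,\ \bar\pi_g-\pi^g_3\big).$$

Its signal is $a_g=a(\pi^g)$. Put $p=\hat\beta_7$ and $h=\pi_7-\pi_8+a_1-a_2$. Then (C2) holds because $\hat\beta$ uses only the best strategies in $J_3$. Condition (C3) follows from (1) and (10).

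We verify (C1) for $g=2$, where the input is $d=p$. The case $g=1$ is identical, with $d=1-p$ and an additional factor $K$. Write $y=\hat\beta^2$. Up to an error $o(1)$,

$$\begin{aligned}
\dot\pi^2_2-\dot\pi^2_1&=y_1+\tfrac\lambda\mu y_2+\tfrac d2&&\text{if }y_3=0,\\
\dot\pi^2_3-\dot\pi^2_2&=y_2+\lambda y_3&&\text{if }y_1=0,\\
\dot\pi^2_1-\dot\pi^2_3&=\tfrac1\mu y_3+\lambda y_1-\tfrac d2&&\text{if }y_2=0.
\end{aligned}$$

Each right-hand side is at least $\frac12$. So the times at which exactly two strategies are best in the group form a null set. When the first, second, or third strategy is uniquely best, (10) shows that $\dot\xi_2$ equals, respectively and up to $o(1)$,

$$\big(0,\,-1-\tfrac d2,\,\lambda-\tfrac d2\big),\qquad\big(\lambda+\tfrac{\mu d}2,\,0,\,-1\big),\qquad\big(-1+\tfrac{\mu d}2,\,\lambda,\,0\big).$$

This proves (O1), and proves (O2) when $u>0$.

It remains to prove (O2) when $d=0$, including at the origin. This is the only point at which we use the monotonicity of the functions $R_J$. Let $\omega=(\mu,1,1)$, indexed by $J=J_2$. Then $E_2=\sum_{i\in J}\omega_i(\bar\pi_2-\pi_i)$ and $\omega'P=-\mu\mathbf 1'$. Since $R_J(z)$ is nondecreasing,

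$$\dot E_2\ge\sum_{j\in S}\beta_j\sum_{i\in J}\omega_i\,(q_j^J-A_{ij}).$$

For $j\in J$, the inner sum is $m\mu+o(1)$. For $j\notin J\cup\{7\}$, it is $o(1)$. When $d=0$ we have $\beta_7=0$, and so $\dot E_2\ge\mu+o(1)$. Thus (C1)–(C3) hold for all large $\Gamma$ and all small $\gamma$.

*Step 3: Conclusion.* We have $H(0)\le2|\Phi\pi(0)|$ and $|\dot\pi|\le\|A\|$. So at time $H(0)$, the value of $W$ is at most a constant multiple of $|\Phi\pi(0)|$. By Lemma 5.6, $H=W=0$ at all times $s\ge\tau|\Phi\pi(0)|$, where $\tau$ does not depend on the path. Finally, $H=W=0$ means that all components of $\pi$ are equal. This is the path condition in Definition 3.3.

#### 5.4.4 The index

Let $\mathcal V\subset TX$ be the space of vectors that sum to zero on every group. The symmetric matrix $G$ annihilates $\mathcal V$, and it is positive definite on the orthogonal complement of $\mathcal V$ in $TX$. Hence for large $\Gamma$, the sign of $\Delta(mA^0-\Gamma G)$ is that of $\det(-f_i'A^0f_j)_{i,j=1}^5$, where

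$$(f_1,\dots,f_5)=(e_1-e_3,\ e_2-e_3,\ e_4-e_6,\ e_5-e_6,\ e_7-e_8)$$

is a basis of $\mathcal V$.

The signal $a$ vanishes on constant vectors. So by (1), adding a combination of the first four rows of $(f_i'A^0f_j)$ to the last row turns that row into $(0,0,0,0,2\theta)$. The resulting matrix is block triangular, with diagonal blocks $K\tilde P$, $\tilde P$, and $2\theta$, where

$$\tilde P=\begin{pmatrix}\lambda-\frac1\mu&-1-\frac{1+\lambda}\mu\\ 1+2\lambda&\lambda-1\end{pmatrix},\qquad\det\tilde P=\Big(1+\frac2\mu\Big)(1+\lambda+\lambda^2)>0.$$

Thus $\det(f_i'A^0f_j)>0$. As $\mathcal V$ has odd dimension, $\Delta(mA^0-\Gamma G)<0$ for large $\Gamma$.

Fix such a $\Gamma$ that is also large enough for Section 5.4.3, and let $\mathcal U$ be a small open neighborhood of $mA^0-\Gamma G$. Every $A\in\mathcal U$ is admissibly stable and has $\Delta(A)<0$. By Theorem 3.4, its point $x^*$ lies in $X$.

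It remains to show that $x^*$ is completely mixed. For every small $\zeta\in TX$, the game $\tilde A=A-A\zeta\mathbf 1'$ is in $\mathcal U$, and $\tilde A(x^*+\zeta)=Ax^*$. Applying Theorem 3.4 to $\tilde A$ gives $x^*+\zeta\in X$. So $x^*$ is in the relative interior of $X$. This completes the proof of Theorem 4.1. ■

## References

Benaïm, M. (1998). Recursive algorithms, urn processes, and the chaining number of chain recurrent sets. *Ergodic Theory and Dynamical Systems*, 18:53–87.

Benaïm, M., Hofbauer, J., and Sorin, S. (2005). Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*, 44:328–348.

Borkar, V. S. (2026). Stochastic gradient descent with discontinuity across a manifold. *arXiv:2608.07618*.

Bramson, M. (1999). A stable queueing network with unstable fluid model. *Annals of Applied Probability*, 9:818–853.

Bramson, M. (2011). A positive recurrent reflecting Brownian motion with divergent fluid path. *Annals of Applied Probability*, 21:951–986.

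Dai, J. G. (1995). On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models. *Annals of Applied Probability*, 5:49–77.

Demichelis, S. and Ritzberger, K. (2003). From evolutionary to strategic stability. *Journal of Economic Theory*, 113:51–75.

Fort, J.-C. and Pagès, G. (1999). Asymptotic behavior of a Markovian stochastic algorithm with constant step. *SIAM Journal on Control and Optimization*, 37:1456–1482.

Gaunersdorfer, A. and Hofbauer, J. (1995). Fictitious play, Shapley polygons, and the replicator equation. *Games and Economic Behavior*, 11:279–303.

Gilboa, I. and Matsui, A. (1991). Social stability and equilibrium. *Econometrica*, 59:859–867.

Hofbauer, J. and Sigmund, K. (1998). *Evolutionary Games and Population Dynamics*. Cambridge University Press, Cambridge.

Kandori, M., Mailath, G. J., and Rob, R. (1993). Learning, mutation, and long run equilibria in games. *Econometrica*, 61:29–56.

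Kapitza, P. L. (1951). Dynamic stability of a pendulum when its point of suspension vibrates. *Zhurnal Eksperimental'noi i Teoreticheskoi Fiziki*, 21:588–597.

McLennan, A. (2018). *Advanced Fixed Point Theory for Economics*. Springer, Singapore.

Monderer, D., Samet, D., and Sela, A. (1997). Belief affirming in learning processes. *Journal of Economic Theory*, 73:438–452.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18:698–712.

Roth, G. and Sandholm, W. H. (2013). Stochastic approximations with constant step size and differential inclusions. *SIAM Journal on Control and Optimization*, 51:525–555.

Rybko, A. N. and Stolyar, A. L. (1992). Ergodicity of stochastic processes describing the operation of open queueing networks. *Problems of Information Transmission*, 28:199–220.

Swenson, B., Murray, R., and Kar, S. (2018). On best-response dynamics in potential games. *SIAM Journal on Control and Optimization*, 56:2734–2767.
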